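# HOW MUCH TEXT DOES MEAN POOLING REVEAL?

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean-pooled embedding generically determines its text, but how much of that text can an attacker compute? We answer this for wide, deep causal transformers with Gaussian weights, softmax RoPE attention, SwiGLU blocks and a $d$-dimensional readout. Recovery has a sharp threshold in the entropy of the text per embedding coordinate, given by an explicit Bessel-function formula. Below it, a training-free beam search recovers the text from the noiseless embedding in polynomial time, using only embedding queries. Above it, the search recovers an explicit initial fraction. The rest is hidden from every adaptive attacker with a subexponential query budget, provided the network is polynomially larger than that budget. The embedding remains injective, and we determine the exact exponential query cost of inverting it. We also give the threshold under Gaussian noise, which falls to zero once the attention strength reaches Hardy's constant $1/4$. The lower bounds use no complexity assumption. The results concern random weights, not trained checkpoints.

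## 1 Introduction

Short texts can be reconstructed from their embeddings (Morris et al., 2023). Anonymous (2027) prove that normalized mean pooling is generically injective for RoPE transformers, and reconstruct most eight-token inputs in several settings. Their exact recovery nearly disappears at 16 tokens and vanishes at 32. They stress that a failed search does not show that information was lost. Their work leaves open whether pooling has an intrinsic length barrier, where it lies, and whether prefix-guided search is the right way to approach it.

We settle these questions for the causal Llama architecture with random weights, large width and depth, and a linear readout. The governing quantity is the *load* $\lambda$, the entropy of the text in nats divided by the embedding dimension $d$. At relative position $\tau$, the embedding supplies evidence about the next tokens at an explicit rate $\kappa(\tau)$. Search is cheap while $\kappa(\tau)>\lambda$. Without noise, recovering the whole text costs
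$$\exp\Big(d\int_0^1(\lambda-\kappa(\tau))_+\,d\tau+o(d)\Big)$$
queries, and no algorithm does better. Exact arithmetic does not help, because the states of the undecoded suffix act as noise on the prefix.

**Contributions.**

1. **A sharp threshold:** matching bounds on the recoverable length, with and without noise, and the exact query exponent of noiseless inversion (Theorem 3.1).
2. **An optimal attack:** a closed-form prefix score that needs no weights, hidden states, norms or training (Section 4).
3. **A branching limit:** deep random causal transformers behave, under adaptive queries, like a branching Gaussian field on the prefix tree. We compute its energy profile (Theorem 3.3).

## 2 Related Work

**Embedding inversion.** Vec2Text corrects and re-embeds hypotheses (Morris et al., 2023), and ZSInvert uses similarity-guided beam search (Zhang et al., 2025). Wang et al. (2026) attack noisy embeddings. These results are empirical. Nikolaou et al. (2026) prove generic last-token injectivity, but their recovery algorithm needs every per-position state. Our starting point is Anonymous (2027). We take from them the pooled observation, the noise channel, and the idea of scoring prefixes by a likelihood plus a geometric potential. Their potential is learned; ours is explicit and attains the optimal threshold. We know of no earlier matching bounds for inverting a pooled transformer embedding.

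**Random transformers.** Decorrelation with depth is the chaotic phase of Poole et al. (2016). Giorlandino & Goldt (2025) and Scardala et al. (2026) study its competition with attention. Our attention kernel is the causal RoPE form of the infinite-head kernel of Hron et al. (2020); Zhu & Li (2026) treat finitely many heads at fixed length and depth. Chowdhury (2026) models position bias by powers of the Cesàro matrix and derives densities of the form $\log^n(1/\tau)/n!$. Those powers also appear here. We derive them from the full nonlinear network, uniformly over exponentially many inputs.

**Tree search and coding.** Scoring a path by prior and likelihood is due to Fano (1963), and Jacobs & Berlekamp (1967) bound the work of sequential decoders. Decoding a sum of codewords while treating the remainder as noise underlies sparse superposition codes. As attention vanishes, our threshold tends to the constant-power rate of Joseph & Barron (2014). Addario-Berry & Maillard (2020) use the independence of unexplored subtrees to prove query lower bounds for maximizing a scalar Gaussian field. We combine that idea with a standard list-decoding converse for a planted vector observation.

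## 3 Observation Model and Recovery Threshold

### 3.1 Encoder, Text and Access

For a word $u$ over the vocabulary $\mathcal V$, let $u_{:i}$ be its prefix of length $\min(i,|u|)$. Position zero holds a public start token outside $\mathcal V$ and corresponds to the empty word. Under a causal mask each state depends only on a prefix, so we index states by words of length at most $T$.

**Encoder.** The network has width $D$, depth $L$, and $\sqrt D$ heads of even dimension $\sqrt D$. Token embeddings are independent $N(0,\sigma_0^2I_D)$. Every matrix $W_\bullet$ has independent $N(0,1/D)$ entries. Writing $\bar z=\sqrt D\,z/\|z\|$ for RMSNorm, each block applies
$$
\begin{aligned}
z(u)&\leftarrow z(u)+\sqrt\gamma\,W_O\bigoplus_{\rm heads}\ \sum_{i=0}^{|u|}A_i(u)\,W_V\bar z(u_{:i}),\\
z(u)&\leftarrow z(u)+W_3\big(\phi(W_1\bar z(u))\odot W_2\bar z(u)\big).
\end{aligned}\tag{1}
$$
The matrices $W_O,W_1,W_2,W_3$ are $D\times D$. In each head, $A(u)$ is the softmax over $i$ of $\beta D^{-1/4}\langle\Theta_{|u|}W_Q\bar z(u),\Theta_iW_K\bar z(u_{:i})\rangle$, where $\Theta_i$ is a RoPE rotation with arbitrary frequencies. The gate $\phi(t)\propto t/(1+e^{-g_0t})$ is SiLU, scaled so that $\mathbb E\phi(G)^2=1$ for standard normal $G$.

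The constants $\sigma_0,\gamma,g_0>0$ and $\beta\ge0$ are fixed. Put $c=(\mathbb E\phi(G))^2$. We assume that the *attention strength* satisfies
$$a:=\frac{\gamma}{1-c}<1.$$
For orientation, the sublayer variances of an $N(0,0.02^2)$ initialization at the Llama-2-7B dimensions give $a\approx0.7$.

**Observation.** The output states are $h(u)=W_{\rm out}\bar z(u)\in\mathbb R^d$. For $x\in\mathcal V^T$, define
$$S(x)=\sum_{i=0}^Th(x_{:i}),\qquad F(x)=\frac{S(x)}{\|S(x)\|},\qquad Y=S(x)+\alpha\frac{\|S(x)\|}{\sqrt d}Z,\tag{2}$$
where $Z\sim N(0,I_d)$ and $\alpha\ge0$ is fixed. The released vector is $y=Y/\|Y\|$.

**Text.** Let $d\to\infty$, with $d\le|\mathcal V|\le d^{O(1)}$ and $\Omega(d/\log d)\le T\le O(d)$. "With high probability" means with probability $1-o(1)$. The text $x$ is drawn from a language model $P$, independently of the weights, and $P(u)$ is the probability of the prefix $u$. We say that $P$ has *load* $\lambda>0$ if for every $\eta>0$ there is $C$ such that, with high probability,
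$$\Big|\log\frac{P(x_{:s})}{P(x_{:t})}-\lambda\frac{d(t-s)}T\Big|\le\eta\frac{d(t-s)}T+C\log d\qquad(0\le s<t\le T).\tag{3}$$
Uniform tokens qualify when $T\log|\mathcal V|/d\to\lambda$. So does a fixed irreducible finite Markov source of entropy rate $H>0$ when $TH/d\to\lambda$.

**Access.** An *embedding-only attack* receives $y$, can evaluate $P$, and can query $F$ on words of length $T$. Its time counts real operations and these calls.

Our lower bounds allow more. An *informed attacker* has unlimited computation and receives $Y$, $P$ and every weight except $W_{\rm out}$. Each of its queries returns $h$ at all prefixes of a chosen word.

The text is *hidden beyond $t$* if the joint law of $x$ and the attacker's view is within $o(1)$, in total variation, of a law under which they are conditionally independent given $x_{:t}$. The attacker then learns nothing about the suffix beyond what the prefix predicts.

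### 3.2 Sharp Recovery Threshold

With $I_0$ the modified Bessel function, define the *energy profile*
$$w_a(\tau)=I_0\big(2\sqrt a\log\tfrac1\tau\big)=\sum_{n\ge0}\frac{a^n\log^{2n}(1/\tau)}{n!^2}.$$
Its integral over $(0,1)$ is $\sum_n\binom{2n}na^n$. This equals $(1-4a)^{-1/2}$ for $a<1/4$ and is infinite otherwise. Set $\nu=\alpha^2\int_0^1w_a$, with $\nu=0$ when $\alpha=0$, and
$$\kappa(\tau)=\frac{w_a(\tau)}{2\big(\nu+\int_\tau^1w_a\big)},\qquad\lambda_*=\inf_{0<\tau<1}\kappa(\tau),\qquad\Gamma=\int_0^1(\lambda-\kappa)_+ .\tag{4}$$
For $\lambda>\lambda_*$, let $\tau_*=\inf\{\tau:\kappa(\tau)<\lambda\}$.

**Theorem 3.1 (Sharp recovery threshold).** *There is $C_0=C_0(\sigma_0,\beta,\gamma,g_0)$ such that the following holds for every $\varepsilon>0$. In each statement, $Q\ge1$ is the query budget concerned, and the encoder has any size satisfying*
$$L\ge(dQ)^{C_0},\qquad D\ge L^{C_0}.\tag{5}$$

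1. *If $\lambda<\lambda_*$, a polynomial-time embedding-only attack recovers the first $(1-\varepsilon)T$ tokens with high probability. If $\alpha=0$, it recovers all of $x$.*
2. *If $\lambda>\lambda_*$, such an attack recovers the first $(\tau_*-\varepsilon)_+T$ tokens with high probability. The text is hidden beyond $(\tau_*+\varepsilon)T$ from every informed attacker with $Q=e^{o(d)}$.*
3. *Let $\alpha=0$. With high probability $F$ is injective on $\mathcal V^T$, and an embedding-only attack recovers $x$ with $Q=e^{(\Gamma+\varepsilon)d}$. Every informed attacker with $Q\le e^{(\Gamma-\varepsilon)d}$ recovers $x$ with probability $o(1)$.*

**Network size.** Below the threshold, one polynomial budget works for all sufficiently large networks. Above it, any prescribed polynomial budget fails on networks of polynomial size. The exponential statements concern exponentially large networks, or the limit of large width and then large depth.

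**Interpretation.** The threshold does not depend on $\beta$ or on the RoPE frequencies. Since $w_a$ decreases, $\lambda_*\ge1/2$ when $\alpha=0$, so every load below half a nat per coordinate is exposed. Numerically, the noiseless threshold is about $0.91$ at $a=1/4$ and $1.2$ at $a=0.7$. As $a\to0$, the threshold tends to $1/(2(1+\alpha^2))$. If $a\ge1/4$ and $\alpha>0$, then $\kappa\equiv0$, and any fixed noise level hides everything beyond an arbitrarily small initial fraction.

The leakage is caused by the averaging itself.

**Corollary 3.2 (Last-token pooling).** *Release $Y=h(x)$ instead, and assume (5). For every $\lambda,\varepsilon>0$, the text is hidden beyond $\varepsilon T$ from informed attackers with $Q=e^{o(d)}$. With $Q\le e^{(\lambda-\varepsilon)d}$, they recover $x$ with probability $o(1)$.*

### 3.3 Branching Limit

A centered Gaussian field $h$ with i.i.d. coordinates *branches below depth $m$* if
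$$h(u)=\xi^\circ(u_{:m},|u|)+\sum_{m<r\le|u|}\xi_{u_{:r}}(|u|).\tag{6}$$
Here $\xi^\circ$ and the $\xi_v$, for $|v|>m$, are independent centered Gaussian processes, and the law of $\xi_v$ depends only on $|v|$ and $v_{:m}$. Put $\zeta(v)=\sum_{n=|v|}^T\xi_v(n)$. For $t\ge m$,
$$S(x)=B(x_{:t})+\sum_{r>t}\zeta(x_{:r}),\qquad\zeta(x_{:r})\sim N(0,p_rI_d),\tag{7}$$
where $B(u)$ involves only $\xi^\circ$ and the processes at prefixes of $u$. Let $\sigma^2$ be the variance of a coordinate of $S(x)$. Both $p_r$ and $\sigma^2$ depend on $x$ only through $x_{:m}$.

**Theorem 3.3 (Branching limit).** *There are constants $m,C_0$ such that, under (5), some field branching below depth $m$, with unit coordinate variances, has the following properties uniformly in $x$.*

*(a) Substituting it for the transformer's states changes the joint law of $x$ and the view of any informed $Q$-query attacker by $o(1)$ in total variation. The release may be any function of the states $h(x_{:i})$ and independent noise.*

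*(b) For every small $\eta>0$ there is $r_0$ such that, for large $d$ and $r_0\le r\le T$,*
$$(1-\eta)\,w_{a-\eta}(r/T)\le p_r\le(1+\eta)\,w_{a+\eta}(r/T).$$

*(c) $\sigma^2/T\to\int_0^1w_a\in(1,\infty]$.*

**Proof roadmap.** Appendix A proves Theorem 3.3. The gated MLP drives distinct prefixes apart, after which the network forgets everything about a pair of words except their first few tokens, their lengths and where they split. Sections 4 and 5 show that, in a branching field, the query cost is governed by the largest decline of one log-likelihood process along the true text. Parts (b) and (c) then evaluate that decline.

## 4 Reconstruction Method

### 4.1 Angle-Guided Beam Search

Fix $d$ distinct tokens. For a prefix $u$ with $|u|<T$, append each of them in turn and pad to length $T$ with a fixed token. Let $\bar F(u)$ be the sum of the $d$ resulting embeddings, and let $\theta(u)$ be its angle with $y$. Define
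$$\operatorname{sc}(u)=\log P(u)-(d-2)\log\sin\theta(u).\tag{8}$$
Starting from the empty word, extend every retained prefix by every token and keep the $b$ highest scores. For partial recovery, stop at a chosen depth $n<T$ and return the best prefix. For exact recovery, continue to depth $T-1$ and test all one-token extensions for $F=y$. The search makes $O(bdT|\mathcal V|)$ queries.

### 4.2 Evidence Along the True Text

Until Section 5.3, $h$ is the field of Theorem 3.3. We also use the *idealized release* $Y=S(x)+\alpha\sigma Z$.

Let $\mathsf g_V$ be the density of $N(0,VI_d)$. For $m\le s<t<T$, put
$$V_t=\alpha^2\sigma^2+\sum_{r>t}p_r,\qquad\bar V=(1+\alpha^2)\sigma^2,\qquad\mathcal I(s,t)=\frac d2\log\frac{V_s}{V_t},$$
$$J_t=\log\frac{\mathsf g_{V_t}(Y-B(x_{:t}))}{\mathsf g_{\bar V}(Y)},\qquad M_t=\log P(x_{:t})+J_t .$$
The same formulas define $V_m,J_m,M_m$. Theorem 3.3(b) gives $1/2\le V_t\le\bar V=O(T^2)$. Given $x$, the vectors $G_t=(Y-B(x_{:t}))/\sqrt{V_t}$ and $\bar G=Y/\sqrt{\bar V}$ are standard normal, and
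$$J_t=\frac d2\log\frac{\bar V}{V_t}+\frac{\|\bar G\|^2-\|G_t\|^2}2.\tag{9}$$

**Lemma 4.1 (Concentration).** *With high probability, $|J_t-J_s-\mathcal I(s,t)|\le C\sqrt{\mathcal I(s,t)\log d}$ for all $m\le s<t<T$.*

*Proof.* By (9), the difference is $\frac12\langle G_s-G_t,G_s+G_t\rangle$. The coordinates of $G_s$ and $G_t$ have correlation $\rho=\sqrt{V_t/V_s}$. The two factors are therefore independent, with variances $2(1\mp\rho)$. So the difference is $\sqrt{1-\rho^2}$ times the inner product of two independent standard normal vectors. That product is $O(\sqrt{d\log d})$ except with probability $d^{-3}$. Use $1-\rho^2\le2\mathcal I(s,t)/d$ and a union bound. □

### 4.3 Beam Budgets

**Proposition 4.2 (Beam guarantee).** *There is $C$ such that the following holds with high probability for all $m<n<T$. The true prefix stays in the beam through depth $n$ if*
$$b\ge d^C\max_{m\le s\le t\le n}e^{M_s-M_t}.$$
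*If also $m<k\le n$ and $M_n-M_s>C\log d$ for all $m\le s<k$, then the best prefix at depth $n$ begins with $x_{:k}$.*

*Proof.* **Step 1: Wrong prefixes.** For $m<s<t$, let $\mathcal U(s,t)$ be the words of length $t$ whose longest common prefix with $x$ has length $s$. Let $\mathcal U(m,t)$ be those for which it has length at most $m$.

Condition on $x$ and on all processes in (6) except the $\xi_{x_{:r}}$ with $r>s$. This fixes $B(x_{:s})$ and $\bar F(u)$ for every $u\in\mathcal U(s,t)$, and leaves $Y\sim N(B(x_{:s}),V_sI_d)$. The factor $e^{-J_s}$ changes this law into an isotropic one, under which the angle has density proportional to $\sin^{d-2}$. Hence
$$\mathbb E\big[e^{-J_s}\sin^{-(d-2)}\theta(u)\big]=\frac{\pi}{\int_0^\pi\sin^{d-2}}=O(\sqrt d).$$
The $P$-mass of $\mathcal U(s,t)$ is at most $P(x_{:s})$ for $s>m$. For $s=m$ it is at most one, and $P(x_{:m})\ge|\mathcal V|^{-m}/d$ with high probability. Markov's inequality and a union bound give, for all $s<t$,
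$$\sum_{u\in\mathcal U(s,t)}e^{\operatorname{sc}(u)}\le d^{O(1)}e^{M_s}.\tag{10}$$

**Step 2: The true prefix.** Fix $t\ge m$ and write $B=B(x_{:t})$, $V=V_t$ and $U=Y-B$. Each estimate in this step fails with probability at most $d^{-3}$.

The $d$ completions have sums $B+e_j$. The $e_j$ are independent $N(0,V'I_d)$ vectors with $V'\le V$, and all but at most one are jointly independent of $U$. Each sum has norm $\sigma\sqrt d\,(1+O(\sqrt{\log d/d}))$. So $\bar F(x_{:t})$ is parallel to $B+e$, where
$$e=\sum_j\mu_je_j,\qquad\mu_j=\frac{1+O(\sqrt{\log d/d})}d .$$
The matrix with columns $e_j$ has operator norm $O(\sqrt{dV})$, so $\|e\|^2=O(V)$.

The exceptional index contributes $O(V)$ to $\langle U,e\rangle$. Given $U$, the other products $\langle U,e_j\rangle$ are independent centered normals of variance $O(dV^2)$. With weights $1/d$ they contribute $O(V\sqrt{\log d})$, and the deviations $\mu_j-1/d$ contribute $O(V\log d)$. Therefore
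$$\sin^2\theta(x_{:t})\le\frac{\|U-e\|^2}{\|Y\|^2}=\frac V{\bar V}\cdot\frac{\|G_t\|^2+O(\log d)}{\|\bar G\|^2}.$$
Both squared norms are $d+O(\sqrt{d\log d})$. Expanding their logarithms and comparing with (9) gives
$$\operatorname{sc}(x_{:t})\ge M_t-O(\log d).\tag{11}$$

**Step 3: Counting.** Up to depth $m$, a beam of width $|\mathcal V|^m\le d^C$ keeps every word. At depth $t>m$, (10) and (11) show that at most $d^{O(1)}e^{M_s-M_t}$ words of $\mathcal U(s,t)$ score as high as $x_{:t}$. Summing over $s$ proves the first claim. Under the second hypothesis, this count is below one for $t=n$ and every $s<k$. □

## 5 Lower Bound and Threshold Analysis

### 5.1 Adaptive Attackers

Let $\mathrm{Hit}_t$ be the event that some query begins with $x_{:t}$.

**Proposition 5.1 (Query lower bound).** *For $m\le s<t<T$, any $K>0$, and any attacker given $Y$ and $Q$ queries to $h$,*
$$\Pr(\mathrm{Hit}_t)\le\Pr(M_s-M_t\le\log Q+K)+e^{-K}.$$
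*Under either the idealized release or (2), $\Pr(\mathrm{Hit}_t)=o(1)$ implies that the text is hidden beyond $t$.*

*Proof.* Form $h'$ by redrawing $\xi_v$ for all strict extensions $v$ of $x_{:t}$. Run the attacker a second time, with the same $Y$ and coins but with oracle $h'$. The two runs agree until a query begins with $x_{:t}$. In particular, $\mathrm{Hit}_t$ is the same event in both.

The processes defining $h'$ are independent of $x$. Given them and $x$, the law of $S(x)$ depends on $x$ only through $x_{:t}$, by (7). The second view is thus conditionally independent of $x$ given $x_{:t}$. This proves the last claim.

Now condition on the coins and the processes defining $h'$. For $m\le|u|<T$, let
$$f(u,Y)=P(u)\,\mathsf g_{V_{|u|}}(Y-B(u)),$$
with the variance determined by $u_{:m}$. On words of length $t$, this is the joint density of $(x_{:t},Y)$. Also, $e^{M_t-M_s}=f(x_{:t},Y)/f(x_{:s},Y)$. The length-$t$ prefixes queried in the second run form a list $\mathcal L(Y)$ of size at most $Q$. So the probability of a hit with $M_s-M_t>\log Q+K$ is at most
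$$\int\sum_{u\in\mathcal L(Y)}\frac{e^{-K}}Q\,f(u_{:s},Y)\,dY\le e^{-K}\int\sum_{|v|=s}f(v,Y)\,dY=e^{-K}.\qquad\square$$

### 5.2 Information Profile

Write $\iota_r=(T/d)\,\mathcal I(r-1,r)\ge0$.

**Lemma 5.2 (Information rate).** *For every $\varepsilon>0$, $\iota_r-\kappa(r/T)\to0$ uniformly on $\varepsilon T\le r\le(1-\varepsilon)T$. If $\nu<\infty$, two further statements hold.*

*(a) The function $\kappa$ strictly decreases from $\kappa(0+)=\infty$ to an interior minimum and then strictly increases.*

*(b) For all $K,\eta>0$ there is $r_0$ such that $\iota_r\ge\min(\kappa(r/T),K)-\eta$ for large $d$ and $r_0\le r<T$.*

*Proof.* Put $\tau=r/T$. Uniformly for $\tau\ge\varepsilon$, Theorem 3.3 gives $p_r-w_a(\tau)\to0$ and $V_r/T\to\nu+\int_\tau^1w_a$. The first claim follows.

(a) The function $w_a$ is decreasing and unbounded, and $\int_\tau^1w_a\le\varepsilon w_a(\tau)+w_a(\varepsilon)$ for $\tau<\varepsilon$. Hence $\kappa(0+)=\infty$. Next, $(\log\kappa)'=(\log w_a)'+2\kappa$, which is positive near $1$ because $w_a'(1)=0$.

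The function $\log I_0$ is the cumulant generating function of the cosine of a uniform angle. It is convex with positive derivative on $(0,\infty)$, so $(\log w_a)''>0$. At a critical point of $\kappa$ we get $(\log\kappa)''=(\log w_a)''>0$. Every critical point is therefore a strict minimum, and there is exactly one.

(b) We have $\iota_r\ge Tp_r/(2V_{r-1})$, which settles the range $\tau\ge\varepsilon$. For smaller $\tau$, use $w_a(\tau)=\tau^{-2\sqrt a+o(1)}$ as $\tau\to0$. For a small fixed $\delta$ and $r\ge r_0$, Theorem 3.3(b) gives
$$C^{-1}\tau^{-2\sqrt a+\delta}\le p_r\le C\tau^{-2\sqrt a-\delta}.$$
Summing gives $V_{r-1}/T\le C\tau^{-\max(0,\,2\sqrt a+2\delta-1)}$. Hence $\iota_r\ge C^{-1}\tau^{-\min(2\sqrt a-\delta,\,1-3\delta)}$. This exceeds $K$ for $\tau\le\varepsilon$ once $\varepsilon$ is small. □

### 5.3 Proof of the Threshold

*Proof of Theorem 3.1.* **Step 1: Reductions.** By Theorem 3.3(a), we may work in the branching field. The weights given to the attacker are then independent of everything else. If $\alpha>0$, the relative entropy of the experiment with release (2), with respect to the idealized one, is
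$$-\tfrac d2\,\mathbb E\log(\chi^2_d/d)=O(1).$$
Events of idealized probability $o(1)$ therefore have true probability $o(1)$. This applies to failure of the attack and to $\mathrm{Hit}_t$.

**Step 2: The decline of $M$.** Fix a small $\eta$. By (3) and Lemma 4.1, with high probability, for all $m\le s<t<T$,
$$\Big|M_s-M_t-\frac dT\sum_{s<r\le t}(\lambda-\iota_r)\Big|\le\eta\frac dT\sum_{s<r\le t}(1+\iota_r)+C_\eta\log d.\tag{12}$$
The terms with $r<r_0$ increase $M_s-M_t$ by at most $O(d/T)=O(\log d)$.

**Step 3: Efficient recovery.** If $\lambda<\lambda_*$, take $n=T-1$. If $\lambda>\lambda_*$ and $\tau_*>\varepsilon$, take $n=\lfloor(\tau_*-\varepsilon/2)T\rfloor$. In both cases $\nu<\infty$, and $\kappa-\lambda$ is bounded below by a positive constant on $(0,n/T]$. Lemma 5.2(b) and (12) give $\delta>0$ with
$$M_s-M_t\le C\log d-\delta\,d(t-s)/T\qquad(m\le s\le t\le n).$$
By Proposition 4.2, a polynomial beam retains $x_{:n}$, and its best member is correct except in its last $o(T)$ positions. For $\alpha=0$ and $n=T-1$, the final test finds $x$. Almost surely no other word passes it, since $\zeta(x)$ is nondegenerate and independent of the other sums.

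**Step 4: Hiding.** Let $\lambda>\lambda_*$. Choose a nondegenerate interval $[\tau',\tau'']\subset(0,\min(\tau_*+\varepsilon,1))$ on which $\kappa<\lambda$. For $s=\lfloor\tau'T\rfloor$ and $t=\lfloor\tau''T\rfloor$, (12) gives
$$\frac{M_s-M_t}d\to\int_{\tau'}^{\tau''}(\lambda-\kappa)>0\quad\text{in probability}.\tag{13}$$
Apply Proposition 5.1 with $K=\log d$.

**Step 5: The exponent.** Let $\alpha=0$. Lemma 5.2(b) and (12) bound every $M_s-M_t$ by $(\Gamma+\varepsilon/2)d$ with high probability. Proposition 4.2 then gives the attack.

If $\Gamma>0$, the set $\{\kappa<\lambda\}$ is one interval, with closure inside $(0,1)$ because $\kappa$ diverges at both ends. Taking its endpoints in (13) makes the limit $\Gamma$. Count the attacker's output as one more query and apply Proposition 5.1. Injectivity is proved in Appendix A.5. □

*Proof of Corollary 3.2.* By (6), $h(x)$ also has a decomposition of the form (7). Now $V_t$ is one minus the correlation of two length-$T$ words that split after position $t$. Lemma A.5 gives $V_t=1-o(1)$ for $m\le t<T$, so $\mathcal I(s,t)=o(d)$. Lemma 4.1 and Proposition 5.1 use only this decomposition. By (3), $M_m-M_t=\lambda dt/T+o(d)$ with high probability. Take $t=\lfloor\varepsilon T\rfloor$ for the first claim and $t=T-1$ for the second. □

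## 6 Limitations and Privacy Implications

The encoder is causal and untrained, and its width and depth are large polynomials in the readout dimension and the query budget. The lower bounds count queries and do not cover an attacker who is given $W_{\rm out}$. Trained encoders are built to preserve topic and word overlap, which deep random encoders forget. The hiding statements are therefore not privacy guarantees for deployed models.

The theorem also does not explain the failures at 16 and 32 tokens reported by Anonymous (2027). At $d=4096$ and $|\mathcal V|=2^{17}$, load $1/2$ corresponds to about 170 uniformly random tokens. This suggests that those failures come from trained geometry or from the search, rather than from averaging alone.

## 7 Conclusion

In a wide, deep random causal transformer, mean pooling keeps the whole text but exposes only a computable part of it. Below an explicit load, prefix search recovers the text efficiently. Above that load it recovers an initial fraction, and the rest is hidden from all subexponential query attacks. Identifiability and computational recoverability thus separate at a sharp threshold, which prefix-guided beam search attains.

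## References

L. Addario-Berry and P. Maillard. The algorithmic hardness threshold for continuous random energy models. *Mathematical Statistics and Learning*, 2020.

Anonymous. Does mean pooling erase text? Submission to ICLR, 2027.

B. D. Chowdhury. Lost in the middle at birth: An exact theory of transformer position bias. arXiv:2603.10123, 2026.

R. M. Fano. A heuristic discussion of probabilistic decoding. *IEEE Transactions on Information Theory*, 1963.

A. Giorlandino and S. Goldt. Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333, 2025.

J. Hron, Y. Bahri, J. Sohl-Dickstein, and R. Novak. Infinite attention: NNGP and NTK for deep attention networks. In *ICML*, 2020.

I. Jacobs and E. Berlekamp. A lower bound to the distribution of computation for sequential decoding. *IEEE Transactions on Information Theory*, 1967.

A. Joseph and A. R. Barron. Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Transactions on Information Theory*, 2014.

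J. X. Morris, V. Kuleshov, V. Shmatikov, and A. M. Rush. Text embeddings reveal (almost) as much as text. In *EMNLP*, 2023.

G. Nikolaou, T. Mencattini, D. Crisostomi, A. Santilli, Y. Panagakis, and E. Rodolà. Language models are injective and hence invertible. In *ICLR*, 2026.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. In *NeurIPS*, 2016.

M. Scardala, M. Romito, A. Agazzi, and G. Bruno. Clustering and trainability thresholds for deep stochastic transformers. arXiv:2612.46652, 2026.

Y. Wang et al. Denoising-aware inversion: Revealing privacy risks in noise-protected text embeddings. arXiv:2608.18610, 2026.

C. Zhang, J. X. Morris, and V. Shmatikov. Universal zero-shot embedding inversion. arXiv:2504.00147, 2025.

T. Zhu and J. Li. Infinite-width limit of transformers via tensor programs. arXiv:2612.43392, 2026.

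## A Proof of the Branching Limit

In this appendix, unmarked constants depend only on $\sigma_0,\beta,\gamma,g_0$, and $T$ is large. Condition (5) lets us assume $L\ge T^C$ for any such constant.

### A.1 Kernel Recursion and Basic Estimates

Let $\psi(n)$ be the average of $\cos(\omega n)$ over the RoPE frequencies $\omega$. If the normalized input states have Gram kernel $R$, the logits $g_i(u)$ of one head are centered with covariance
$$\operatorname{Cov}(g_i(u),g_j(v))=\beta^2R(u,v)\,R(u_{:i},v_{:j})\,\psi(|u|-i-|v|+j).\tag{14}$$
Until Appendix A.5, take the logits to be Gaussian with this covariance, and let $A(u)$ be their softmax. Define
$$\mathcal AR(u,v)=\mathbb E\sum_{i,j}A_i(u)A_j(v)R(u_{:i},v_{:j}),\qquad\mathcal CR(u,v)=\frac{\sum_{i,j}R(u_{:i},v_{:j})}{(|u|+1)(|v|+1)}.$$
Let $k(\rho)=\rho\,\mathbb E\phi(G)\phi(G')$ for standard normals of correlation $\rho$. The infinite-width form of (1) is
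$$\Sigma_{\ell+1/2}=\Sigma_\ell+\gamma\mathcal AR_\ell,\qquad\Sigma_{\ell+1}=\Sigma_{\ell+1/2}+k(R_{\ell+1/2}).\tag{15}$$
Here $R_\ell$ is the correlation kernel of $\Sigma_\ell$. Initially, $\Sigma_0(u,v)$ is $\sigma_0^2$ if $u,v$ end in the same token and zero otherwise.

All increments are positive semidefinite and entrywise nonnegative, and $\ell\le\Sigma_\ell(u,u)-\sigma_0^2\le(1+\gamma)\ell$ for integer $\ell$. Each half-step changes correlations by $O(1/(\ell+1))$. The value at $(u,v)$ depends only on the initial kernel on prefixes of $u$ and $v$.

We repeatedly use one growth bound. If $E_\ell\ge0$ and $E_{\ell+1}\le(1+\vartheta/\ell)E_\ell+K$ for $\ell\ge\ell'$, where $0\le\vartheta<1$ and $K\ge0$, then
$$\frac{E_L}L\le\frac K{1-\vartheta}+C\,\frac{E_{\ell'}}{\ell'}\Big(\frac{\ell'}L\Big)^{1-\vartheta}.\tag{16}$$
This follows by subtracting the exact solution $K\ell/(1-\vartheta)$.

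**Lemma A.1 (Softmax estimates).** *Let $R,R'$ be correlation kernels, $\delta=R'-R$, and $X_i(u)=(|u|+1)A_i(u)$.*

*(a) Both $X_i(u)$ and $1/X_i(u)$ have bounded moments of every order.*

*(b) If $R\ge0$ and $\mathcal CR(u,u)\le\eta$, then $\mathbb EX_i(u)=1+O(\sqrt\eta)$. If also $\mathcal CR(v,v)\le\eta$ and $R(u,v)\le\eta$, then $\mathbb EX_i(u)X_j(v)=1+O(\sqrt\eta)$.*

*(c) $|\mathcal AR'(u,v)-\mathcal AR(u,v)|\le\big(1+C\,\mathcal C(|R|+|R'|)(u,v)\big)\|\delta\|_\infty$.*

*(d) Treat the prefixes of $u$ and of $v$ as disjoint index sets, and suppose $\delta=0$ within each set. Suppose both kernels satisfy all hypotheses of (b), and $\mathcal CR(u,v),\mathcal CR'(u,v)\le\eta$. Then*
$$\mathcal AR'(u,v)-\mathcal AR(u,v)=\sum_{i,j}\frac{1+O(\sqrt\eta)}{(|u|+1)(|v|+1)}\,\delta(u_{:i},v_{:j})+O(\eta)\,\delta(u,v).$$

*Proof.* Write $X_i=e^{g_i}/\bar Z$, where $\bar Z$ is the average of the $e^{g_j}$. By Jensen's inequality, $1/\bar Z$ is at most the average of the $e^{-g_j}$. This gives (a).

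By (14), $\operatorname{Var}\bar Z\le C\,\mathcal CR(u,u)$. Hölder's inequality lets us replace $\bar Z$ by its mean $e^{\beta^2/2}$ in (b), at cost $O(\sqrt\eta)$. What remains is $\mathbb Ee^{g_i(u)+g_j(v)-\beta^2}=1+O(R(u,v))$.

For (c) and (d), put $R_\theta=R+\theta\delta$ and $f=\sum_{i,j}A_i(u)A_j(v)R_\theta(u_{:i},v_{:j})$. Gaussian interpolation gives
$$\frac d{d\theta}\mathcal AR_\theta(u,v)=\sum_{i,j}\mathbb E[A_i(u)A_j(v)]\,\delta(u_{:i},v_{:j})+\frac12\sum_{g,g'}\frac{d\operatorname{Cov}(g,g')}{d\theta}\,\mathbb E\,\partial_g\partial_{g'}f,$$
where $g,g'$ range over both logit vectors. Since $\partial_{g_j}A_i=A_i(\mathbf 1_{i=j}-A_j)$,
$$\sum_{g,g'}|\partial_g\partial_{g'}f|\le C\sum_{i,j}A_i(u)A_j(v)|R_\theta(u_{:i},v_{:j})|,\qquad|\partial_{g_i(u)}\partial_{g_j(v)}f|\le4A_i(u)A_j(v).$$
The first bound and (a) give (c). In (d), only cross-covariances vary, with derivative
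$$\beta^2\psi\,\big[\delta(u,v)R_\theta(u_{:i},v_{:j})+R_\theta(u,v)\delta(u_{:i},v_{:j})\big].$$
Apply the second bound together with (a) and (b), and integrate over $\theta$. □

**Lemma A.2 (Gate kernel).** *We have $k(\rho)=\sum_{j\ge1}c_j\rho^j$ with $c_j\ge0$, $\sum_jc_j=1$, $c_1=c$ and $k'(1)<\infty$. The tails $t_n=\sum_{j\ge n}c_j$ satisfy $t_n\ge e^{-Cn}$.*

*Proof.* The coefficient $c_{j+1}$ is the square of the $j$th normalized Hermite coefficient of $\phi$, and $k'(1)=1+\mathbb E\phi'(G)^2$. For $n\ge2$, $\sqrt{t_n}$ is the Gaussian $L^2$ distance from $\phi$ to its Hermite truncation $q$ of degree $n-2$.

The function $f(z)=(1+e^{-g_0z})(q(z)-\phi(z))$ extends to an entire function. Its value at $z_0=\mathrm i\pi/g_0$ is a nonzero constant independent of $n$. Its primitive $\int_0^zf$ is $O(\sqrt{t_n})$ on $[-1,1]$. The primitive is at most $e^{Cn}$ on a fixed disc containing $z_0$ and $[-1,1]$ in its interior, because the normalized Hermite polynomials of degree at most $n$ obey such a bound.

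The log-modulus of the primitive is subharmonic, so it is at most the harmonic average of these two boundary bounds in the slit disc. Near $z_0$, the slit has harmonic measure at least a constant $\omega_0>0$. Cauchy's estimate gives $|f(z_0)|\le t_n^{\omega_0/2}e^{Cn}$. □

### A.2 Separation of Distinct Prefixes

**Lemma A.3 (Repulsion).** *Fix $u\ne v$ and $\eta>0$, and let $\rho_\ell=R_\ell(u,v)$. Suppose that $1-\rho_{\ell_0}\ge\delta>0$ and $\mathcal AR_\ell(u,v)\le\bar A$ for all $\ell\ge\ell_0$. Then $\rho_\ell\le a\bar A+\eta$ for all $\ell\ge C_\eta(\ell_0+1)\delta^{-C_\eta}$.*

*Proof.* Let $s_\ell=\sqrt{\Sigma_\ell(u,u)\Sigma_\ell(v,v)}$. By Cauchy–Schwarz, adding a positive semidefinite $\Phi$ increases this quantity by at least $\sqrt{\Phi(u,u)\Phi(v,v)}\ge\Phi(u,v)$. Also $k(\rho)\le c\rho+(1-c)\rho^2$, so $1-k(\rho)\ge(1-\rho)(1+(1-c)\rho)$. Hence
$$1-\rho_{\ell+1/2}\ge\frac{1-\rho_\ell}{1+\gamma\bar A/s_\ell},\qquad1-\rho_{\ell+1}\ge(1-\rho_{\ell+1/2})\Big(1+\frac{(1-c)\rho_{\ell+1/2}}{s_{\ell+1/2}+1}\Big).$$
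We may assume $\bar A\le1$. Since $\gamma=a(1-c)$ and $s_\ell\asymp\ell+1$,
$$\log\frac{1-\rho_{\ell+1}}{1-\rho_\ell}\ge\frac{(1-c)(\rho_\ell-a\bar A)}{s_\ell}-\frac C{(\ell+1)^2}.$$
The first $C_\eta$ blocks shrink $1-\rho$ by at most a constant factor. Afterwards, the right side is at least $1/(C_\eta\ell)$ whenever $\rho_\ell\ge a\bar A+\eta/2$. So $\rho_\ell$ falls below that level by the stated depth, and can later overshoot it only by $O(1/\ell)$. □

Put $\bar a=(1+a)/2<1$.

**Lemma A.4 (Separation).** *For $\ell\ge T^C$, all distinct words satisfy $R_\ell(u,v)\le\bar a$.*

*Proof.* By Lemma A.3 with $\bar A=1$, it suffices to show $1-R_\ell(u,v)\ge T^{-C}$ at some $\ell\le T^C$.

**Step 1: Reduction to attention outputs.** Realize $\Sigma_\ell$ as the Gram kernel of vectors $z(u)$, with each half-step appending an orthogonal component. Attention appends the random vector
$$o(u)=\sqrt\gamma\sum_iA_i(u)\,z(u_{:i})/\|z(u_{:i})\|,$$
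viewed in $L^2$. The MLP appends the unit vector $\bigoplus_j\sqrt{c_j}\,(z/\|z\|)^{\otimes j}$.

Suppose the normalized states of $u$ and $v$ after this block are within $\delta$. Their MLP components show that the reciprocals of their norms differ by at most $\delta$. Their attention components then give $\|o(u)-o(v)\|\le C\sqrt{\ell+1}\,\delta$. So it suffices to find a block $\ell\le T^C$ with $\|o(u)-o(v)\|\ge T^{-C}$.

**Step 2: Different last tokens or lengths.** Words with different last tokens have $R_0(u,v)=0$. Suppose $|u|\ne|v|$. In the first block, the start-token coordinate of $o(u)$ is $\sqrt\gamma A_0(u)$. By (14), $\mathbb E[1/A_0(u)]=1+|u|e^{\beta^2}$. Lemma A.1(a) gives
$$1\le\Big|\mathbb E\frac{A_0(u)-A_0(v)}{A_0(u)A_0(v)}\Big|\le CT^2\|A_0(u)-A_0(v)\|_{L^2}.$$
The lemma therefore holds for both kinds of pairs.

**Step 3: Equal lengths.** Choose $i$ such that $u_{:i}$ and $v_{:i}$ end in different tokens. By Step 2, at some depth $\ell\le T^C$ the MLP input satisfies $R(u_{:i},v_{:j})\le\bar a$ for every $j$. Let $f$ be the unit vector along the part of degree at least $n$ in the component that this MLP appends to $u_{:i}$.

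The inner product of $f$ with every state is nonnegative. It equals $\sqrt{t_n}$ at $u_{:i}$ and is at most $\bar a^n\sqrt{t_n}$ at each $v_{:j}$. Lemma A.1(a) gives $\mathbb EA_i(u)\ge1/(CT)$. In the next block, therefore,
$$\mathbb E\langle f,o(u)-o(v)\rangle\ge\sqrt{\gamma t_n/\ell}\,\Big(\frac1{CT}-C\bar a^n\Big).$$
Take $n$ to be a large multiple of $\log T$ and apply Lemma A.2. □

For $m\ge0$, let $\Sigma^{(m)}_\ell$ solve (15) from a modified initial kernel. It equals $\Sigma_0$ when both words have length at most $m$, and equals $\sigma_0^2\mathbf 1_{u=v}$ otherwise. Thus $\Sigma^{(T)}=\Sigma$. At every depth, $\Sigma^{(m)}$ agrees with $\Sigma$ on pairs of length at most $m$.

**Lemma A.5 (Decorrelation).** *There is $\ell_1=T^C$ such that the following holds for all these solutions and all $\ell\ge\ell_1$. Distinct words have correlation at most $\bar a$. For every $\eta>0$ there is $m_\eta$ such that, for large $T$, whenever $\max(|u|,|v|)>m_\eta$,*
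$$\mathcal CR_\ell(u,v)\le\eta,\qquad\text{and}\qquad R_\ell(u,v)\le\eta\ \text{ if }u\ne v.$$

*Proof.* Each distinct pair either evolves as in Lemma A.4 or starts at correlation zero. Lemma A.3 gives the first claim.

Suppose that $R_\ell\le b$ from some depth on, for distinct pairs whose longer word has length above $n$. Let $|u|\ge|v|$. The pairs $(u_{:i},v_{:j})$ not covered by this bound have $i\le n$ or $i=j$. By Lemma A.1(a), both $\mathcal AR_\ell(u,v)$ and $\mathcal CR_\ell(u,v)$ are at most $b+C(n+1)/(|u|+1)$.

Lemma A.3, with $\delta=1-\bar a$, now replaces $b$ by $ab+\eta'$ for any fixed $\eta'>0$. The cost is a larger constant $n$ and a constant factor in depth. Since $a<1$, finitely many repetitions bring $b$ below $\eta/2$. One extra power of $T$ in $\ell_1$ absorbs the constant factors. □

Since $\mathcal AR\le C\,\mathcal CR$, it follows that
$$\Sigma_\ell(u,u)=(1+O(\eta))\,\ell\qquad(|u|>m_\eta,\ \ell\ge T\ell_1).\tag{17}$$

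### A.3 Branching Structure

**Lemma A.6 (Forgetting).** *There are constants $m$ and $\vartheta<1$ such that $\widetilde R=R^{(m)}$ satisfies $\|R_L-\widetilde R_L\|_\infty\le C(\ell_1/L)^{1-\vartheta}$.*

*Proof.* Take $m=m_\eta$ for a small constant $\eta$, and let $E_\ell=\|\Sigma_\ell-\widetilde\Sigma_\ell\|_\infty$. The correlations can differ only at distinct pairs with a word longer than $m$. There both are at most $\eta$ for $\ell\ge\ell_1$. Hence $\|R_\ell-\widetilde R_\ell\|_\infty\le(1+C\eta)E_\ell/\ell$, and likewise at half-steps.

The increments agree on pairs of length at most $m$. On other pairs, Lemma A.1(c) bounds the Lipschitz constant of $\gamma\mathcal A$ by $\gamma+C\eta$. On $[0,\eta]$ we have $k'\le c+C\eta$. Thus
$$E_{\ell+1}\le\Big(1+\frac{\gamma+c+C\eta}\ell\Big)E_\ell .$$
The assumption $a<1$ says exactly that $\gamma+c<1$. Apply (16). □

Fix this $m$. The field of Theorem 3.3 has i.i.d. coordinates with covariance $\widetilde R_L$.

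**Lemma A.7 (Branching).** *This field branches below depth $m$.*

*Proof.* The value $\widetilde R_L(u,v)$ depends only on $u_{:m}$, $v_{:m}$, the two lengths, and the length of the longest common prefix. These data determine the initial kernel on the prefixes of $u$ and $v$.

Fix the first $m$ tokens. For $m\le r\le\min(i,j)$, let $K_r(i,j)$ be the correlation of words of lengths $i,j$ whose longest common prefix has length $r$. For $r>m$, put $\Delta_r=K_r-K_{r-1}$ on $[r,T]^2$.

Run the same recursion on a tree with $N$ children per node below depth $m$. It gives a positive semidefinite kernel with the same values. Realize this kernel by vectors, and let $X_v(i)$ be their average over the length-$i$ extensions of $v$.

For distinct siblings $v,v'$ of length $r$, the Gram matrix of $(X_v(i)-X_{v'}(i))/\sqrt2$ tends to $\Delta_r$ as $N\to\infty$. So $\Delta_r$ is a covariance, which we assign to $\xi_v$. Likewise, the Gram kernel of the $X_v(i)$ with $|v|=m$, together with the vectors of shorter words, converges. We assign its limit to $\xi^\circ$. This limit is $K_m$ for words sharing their first $m$ tokens, and $\widetilde R_L$ otherwise. The covariance of (6) now telescopes to $\widetilde R_L$. □

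In particular, $p_r=\sum_{i,j=r}^T\Delta_r(i,j)$.

### A.4 Energy Profile

*Proof of Theorem 3.3(b).* Fix a small $\eta$ and let $r>\max(m,m_\eta)$. For arrays on $[r,T]^2$, write
$$\mathcal CX(i,j)=\frac1{(i+1)(j+1)}\sum_{i'\le i,\ j'\le j}X(i',j').$$
Let $\mathbf e$ be the indicator of $(r,r)$.

**Step 1: A positive linear recursion.** Consider $\Delta_r$ at each depth $\ell\ge T\ell_1$. Its $(r,r)$ entry lies in $[1-\eta,1]$. For the other entries, let $X_\ell$ be the corresponding difference of the unnormalized kernels.

The configurations defining $K_r$ and $K_{r-1}$ agree within each path. They therefore share a normalizer, which is $(1+O(\eta))\ell$ by (17). Apply Lemma A.1(d) to attention, and $k'=c+O(\eta)$ to the MLP. This gives $X_{\ell+1}=\mathbf M_\ell X_\ell+\mathbf f_\ell$, where, entrywise off $(r,r)$ and with $\eta'=C\sqrt\eta$,
$$(c-\eta')\mathrm{Id}+(\gamma-\eta')\mathcal C\ \le\ \ell(\mathbf M_\ell-\mathrm{Id})\ \le\ (c+\eta')\mathrm{Id}+(\gamma+\eta')\mathcal C,$$
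$$(\gamma-\eta')\mathcal C\mathbf e\le\mathbf f_\ell\le(\gamma+\eta')\mathcal C\mathbf e .$$

**Step 2: Comparison.** Put
$$a_\pm=\frac{\gamma\pm\eta'}{1-c\mp\eta'},\qquad Z^\pm=\Big(1-\frac{a_\pm}{(r+1)^2}\Big)\sum_{n\ge0}a_\pm^n\,\mathcal C^n\mathbf e .$$
Then $Z^\pm\ge0$, $Z^\pm(r,r)=1$, and $Z^\pm=a_\pm\mathcal CZ^\pm$ elsewhere. So $\ell Z^\pm$ solves the recursion with the extreme coefficients.

The matrices $\mathbf M_\ell$ are nonnegative, with row sums at most $1+\vartheta/\ell$ for a constant $\vartheta<1$. Apply (16) to the largest positive parts of $X_\ell-\ell Z^+$ and $\ell Z^--X_\ell$. For $L\ge T^C$ this gives
$$Z^--T^{-3}\le X_L/L\le Z^++T^{-3}.$$
Consequently, $p_r$ lies between $(1-C\eta)\sum Z^--o(1)$ and $(1+C\eta)\sum Z^++o(1)$.

**Step 3: The Bessel function.** The entries of $\mathcal C^n\mathbf e$ sum to $H_n^2$, where
$$H_n=\sum_{r\le i_1\le\dots\le i_n\le T}\ \prod_{l=1}^n\frac1{i_l+1}=[z^n]\prod_{i=r}^T\Big(1-\frac z{i+1}\Big)^{-1}.$$
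We have $\sum_{i=r}^T1/(i+1)=\log(T/r)+O(1/r)$. For $0<a'<1$, Parseval's identity on $|z|=\sqrt{a'}$ gives
$$\sum_na'^nH_n^2=\frac1{2\pi}\int_0^{2\pi}e^{2\sqrt{a'}\log(T/r)\cos\theta+O(1/r)}\,d\theta=(1+O(1/r))\,w_{a'}(r/T).$$
Since $w_{a'}\ge1$ and $a_\pm\to a$ as $\eta\to0$, the claim follows. □

*Proof of Theorem 3.3(c).* Part (b) and $\sigma^2\ge\sum_rp_r$ give the lower bound, which settles $a\ge1/4$.

Let $a<1/4$, and take $x,x'\in\mathcal V^T$ whose longest common prefix has a large constant length $r_0$. By (7),
$$\sigma^2=\sum_{r>r_0}p_r+\sum_{i,j}\widetilde R_L(x_{:i},x'_{:j}).$$
By (b), the first sum is at most $(1+\eta)T\int_0^1w_{a+\eta}$. It remains to show that the second is $o(T)$.

Choose $q\in(1/2,1)$ with $a<(1-q)^2$. This is possible exactly because $a<1/4$. Let $m'=\max(r_0,m_\eta)$ and $f(i)=(\max(i,m')+1)^{-q}$. Let $E_\ell$ be the maximum of $\widetilde\Sigma_\ell(x_{:i},x'_{:j})/(f(i)f(j))$ over $\max(i,j)>m'$. For all $i,j$,
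$$\widetilde R_\ell(x_{:i},x'_{:j})\le(E_\ell/\ell+K)f(i)f(j),\qquad K=(m'+1)^{2q}.$$
The average of $f$ over $[0,i]$ is at most $f(i)/(1-q)$. For $i\le m'$, every weighted average of $f$ over $[0,i]$ equals $f(i)$. By Lemma A.1(b), attention therefore multiplies the displayed bound by at most $(1+C\sqrt\eta)(1-q)^{-2}$ when $\ell\ge\ell_1$. On the pairs defining $E_\ell$, we also have $k(\widetilde R)\le(c+\eta)\widetilde R$.

Since $\gamma(1-q)^{-2}+c<1$, we obtain $E_{\ell+1}\le(1+\vartheta/\ell)E_\ell+CK$ for a constant $\vartheta<1$. As $E_{\ell_1}\le CT^2\ell_1$, (16) gives $E_L/L=O(K)$. The second sum is thus $O(KT^{2-2q})=o(T)$. □

### A.5 Finite Networks and Adaptive Queries

Let $\widehat R$ be the correlation kernel of the final states $z(u)$ in the finite network.

**Lemma A.8 (Finite width).** *If $L\ge d$ and $D\ge L^C$, then $\|\widehat R-R_L\|_\infty\le1/L$ with high probability.*

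*Proof.* Condition on the input to one half-step, and suppose inductively that its Gram kernel $\langle z(u),z(v)\rangle/D$ has diagonal of order $\ell+1$. Let $o(u)$ be the branch activation before $W_O$ or $W_3$. The next Gram entry differs from the update (15) in three ways.

1. The quantity $\langle o(u),o(v)\rangle/D$ averages $\sqrt D$ independent heads or $D$ independent neurons. Each term has $L^p$ norm $O(p^2)$. For heads, this holds because the output coordinates are Gaussian with variance at most one given the logits. For neurons, it holds because $|\phi(t)|\le C|t|$.
2. The mean of a neuron's term is exactly $k$. The mean of a head's term is $\mathcal A$ evaluated with the true logits. These are sums over $\sqrt D/2$ independent rotary planes, with covariance (14). Lindeberg replacement by Gaussians costs $O(T^3D^{-1/4})$, since the third derivatives of the softmax expression are bounded.
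3. Given $o$, the output matrix contributes Gaussian cross terms of variance $O(L/D)$. It also contributes an average of $D$ independent Gaussian products, whose mean is $\langle o(u),o(v)\rangle/D$, multiplied by $\gamma$ for attention.

There are $e^{O(L^2)}$ pairs and half-steps. The Marcinkiewicz–Zygmund moment inequality with $p=L^3$ and a union bound make every error at most $L^{C}D^{-1/4}$. By Lemmas A.1(c) and A.2, the update (15) is $(1+C/(\ell+1))$-Lipschitz in the supremum norm near $\Sigma_\ell$. Errors therefore grow by a factor of at most $L^C$. Taking $D$ to be a large enough power of $L$ closes the induction. □

**Lemma A.9 (Nondegeneracy).** *On any $n\ge2$ distinct words, the least eigenvalue of $\widetilde R_L$ is at least $n^{-C}$.*

*Proof.* For $\ell\ge\ell_1$, all off-diagonal correlations are at most $\bar a$. If $j_0$ is a large multiple of $\log n$, every entrywise power of degree at least $j_0$ dominates $\frac12\mathrm{Id}$ on these words. Each of the last $L/2$ MLPs therefore adds at least $\frac12t_{j_0}\mathrm{Id}$. Use Lemma A.2 and $\widetilde\Sigma_L(u,u)\le CL$. □

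*Proof of Theorem 3.3(a).* Let $n=(Q+1)(T+1)$. By Lemmas A.6 and A.8, with high probability $\epsilon=\|\widehat R-\widetilde R_L\|_\infty$ is smaller than any prescribed power of $1/(nd)$, once $C_0$ is large. Fix such weights, leaving $W_{\rm out}$ random. Also fix $x$, the release noise and the attacker's coins. Then $h$ is exactly a Gaussian field with i.i.d. coordinates and covariance $\widehat R$.

The experiment reads $h$ on the prefixes of $x$, and then on adaptively chosen words, at most $n$ in all. A transcript determines the set $U$ of words read. Under either covariance, its likelihood is the Gaussian density on $U$ at the observed values. Lemma A.9 gives
$$\big\|\widetilde R_U^{-1/2}\widehat R_U\widetilde R_U^{-1/2}-\mathrm{Id}\big\|\le n^{C+1}\epsilon=:\epsilon'.$$
The log-likelihood ratio is therefore at most $C\epsilon'(nd+\chi)$ in absolute value, where $\chi$ is the quadratic form of $\widetilde R_U^{-1}$ at the observed values.

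Under the branching law, $\chi$ is the sum of the squared standardized innovations of the successive reads, so $\mathbb E\chi\le nd$. The relative entropy is $O(\epsilon'nd)=o(1)$, and Pinsker's inequality finishes the proof. □

**Injectivity.** On the same event, $\widehat R$ is positive definite on every set of at most $2(T+1)$ words. For distinct $x,x'\in\mathcal V^T$, the vectors $\sum_i\bar z(x_{:i})$ and $\sum_i\bar z(x'_{:i})$ are thus linearly independent. Their images under $W_{\rm out}$ are almost surely linearly independent, since $d\ge2$. Hence $F$ is injective, which completes Theorem 3.1. □
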